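\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}

\title{Identifiability of Latent Class Models with Covariates and Unrestricted Class Membership:\\ Sharp Item Thresholds for Binary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouyang and Xu (2022) gave identifiability conditions for latent class models with covariates that hold whichever full-rank regression is used for class membership. We determine how few binary items can give a guarantee of this kind. There are $C$ classes with unrestricted membership probabilities at each covariate value. A common covariate vector affects each of $J$ items, and the linear predictors are distinct up to sign. Under the probit link, on almost every design with enough points, all such item parameters are identifiable for all membership probabilities if and only if $J\ge\lceil\log_2C\rceil+2$. No link does better. The logit link requires exactly $2C-1$ items, and no link does worse. If almost all membership probabilities are enough, the two thresholds become $\lfloor\log_2C\rfloor+1$ and $C$. We also treat probit cognitive diagnosis models with a complete $Q$-matrix, on such designs and on the parameter space where the predictors are nonconstant and coincide up to sign only as $Q$ requires. There, strict identifiability holds if and only if every attribute is required by at least three items, so $K+2$ items can identify $K$ attributes. This criterion is false for the logit link.
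\end{abstract}

\section{Introduction}

Latent class models explain the dependence among test items or symptoms by an unobserved grouping of the subjects. Covariates can enter in two places (Huang \& Bandeen-Roche, 2004). Primary covariates change the probability of belonging to each class, and secondary covariates change the response probabilities within a class. One variable, such as age, often does both. The form of its effect on membership is seldom known, so it is desirable that identifiability should not depend on that form.

Ouyang and Xu (2022) obtained results with this property. They identify the model at each covariate value, by the theorem of Kruskal (1977) or by known results for cognitive diagnosis models (CDMs), and then solve for the regression coefficients. With binary responses, their conditions require $2\lceil\log_2C\rceil+1$ items for the generic identifiability of $C$ classes, and at least $2K+1$ items for $K$ attributes. They work with the logit link and remark that other monotone links could replace it. Later work with the probit link likewise uses the link through its injectivity (Huang, Ouyang, \& Kang, 2026). An argument that treats each covariate value separately cannot go below the parameter count $2^J\ge C(J+1)$.

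We show that the room for improvement depends on the link, and that the dependence is exponential. Under the logit link, Kruskal's inequality cannot be relaxed, however rich the design and however large the direct effects. Under the probit link, with nonconstant predictors that are distinct up to sign and a generic design with enough points, the item parameters are identifiable for every choice of membership probabilities as soon as $2^J\ge4C$. The constant $4$ cannot be improved for any link. In the corresponding setting for CDMs with a complete $Q$-matrix, we obtain a necessary and sufficient condition, of the kind that Ouyang and Xu left for future work.

Section 2 sets up the models and reviews earlier results. Section 3 gives the lower bounds and settles the logit link. Section 4 gives the matching sufficient conditions. Section 5 compares the resulting test lengths, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

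\section{Model Setup and Existing Works}

\subsection{Regression Latent Class Models (RegLCMs)}

There are $J$ binary items, $C\ge2$ classes labeled $0,\dots,C-1$, and $N$ design points. A \emph{link} is a strictly increasing, real-analytic distribution function $F$ on $\R$, assumed known. At a secondary covariate value $z\in\R^q$, $q\ge1$, class $c$ responds positively to item $j$ with probability
\[
\theta_{jc}(z)=F(\gamma_{jc}+\lambda_j^Tz).
\]
We call $\gamma_{jc}+\lambda_j^Tz$ a \emph{predictor} and $\xi=(\gamma,\lambda)$ the \emph{item parameter}. Its dimension is $d=J(C+q)$. The design is $Z=(z_1,\dots,z_N)$, and the response vector at point $i$ has distribution
\begin{equation}\label{model}
P(R_i=r)=\sum_{c=0}^{C-1}\eta_c^i\prod_{j=1}^J\theta_{jc}(z_i)^{r_j}\{1-\theta_{jc}(z_i)\}^{1-r_j}.
\end{equation}
In a RegLCM, the membership probabilities satisfy
\begin{equation}\label{member}
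\log(\eta_c^i/\eta_0^i)=x_i^T\beta_c,\qquad c=1,\dots,C-1,
\end{equation}
where the matrix $X$ with rows $x_i^T$ has full column rank. A square $X$ is allowed, and then \eqref{member} is no restriction. To cover every $X$, we let $\eta=(\eta^1,\dots,\eta^N)$ range over $\Delta^N$, where $\Delta$ is the set of positive probability vectors.

We say that $\xi$ is \emph{identifiable at} $(Z,\eta)$ if, whenever $(\bar\xi,\bar\eta)\in\R^d\times\Delta^N$ gives the same distributions \eqref{model}, $\bar\xi$ is obtained from $\xi$ by relabeling the classes. No condition is placed on $\bar\xi$. We call $\xi$ \emph{separated} if it satisfies the following conditions.
\begin{enumerate}[leftmargin=1.5cm]
\item[(D1)] $\lambda_j\ne0$ for every $j$.
\item[(D2)] $(\gamma_{jc},\lambda_j)\ne\pm(\gamma_{j'c'},\lambda_{j'})$ whenever $(j,c)\ne(j',c')$.
\end{enumerate}
Both hold, for example, if each item has $C$ different intercepts and the $2J$ vectors $\pm\lambda_j$ are different. We study two properties of the model, in which ``almost every'' refers to Lebesgue measure.
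\begin{enumerate}[leftmargin=1.5cm]
\item[(S)] For almost every $Z$, every separated $\xi$ is identifiable at $(Z,\eta)$ for every $\eta$.
\item[(G)] For almost every $(Z,\eta)$, every separated $\xi$ is identifiable at $(Z,\eta)$.
\end{enumerate}
Property (S) is strict identifiability of the separated item parameters. Property (G) is generic in the membership probabilities, but still covers every separated $\xi$. When discussing these properties we assume $N>2d$. If the $z_i$ are drawn independently from a density, the exceptional designs have probability zero.

\subsection{Cognitive Diagnosis Models with Covariates (RegCDMs)}

In a RegCDM, the classes are the attribute profiles $\alpha\in\{0,1\}^K$. Row $j$ of the $Q$-matrix specifies the set $S_j$ of attributes required by item $j$. The intercept $\gamma_{j\alpha}$ is an arbitrary function of $(\alpha_k:k\in S_j)$, so the number of free item parameters is now $d=\sum_j(2^{|S_j|}+q)$. We assume that $Q$ is \emph{complete}, and number the items so that $S_k=\{k\}$ for $k\le K$. Condition (D2) is replaced by the following.
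\begin{enumerate}[leftmargin=1.5cm]
\item[(D2$^*$)] $(\gamma_{j\alpha},\lambda_j)=\pm(\gamma_{j'\alpha'},\lambda_{j'})$ only if $j=j'$ and $\alpha,\alpha'$ agree on $S_j$.
\end{enumerate}
Let $\Xi_Q$ be the set of item parameters that satisfy (D1) and (D2$^*$) and in which each item $k\le K$ has its larger intercept at $\alpha_k=1$. The last requirement only fixes the labels.

\subsection{Identifiability Conditions in Earlier Work}

The Kruskal rank of a matrix is the largest $I$ such that any $I$ columns are independent. We use the theorem of Kruskal (1977) in the following form. Suppose that a real three-way array is a sum of $C$ nonzero rank-one terms, and that the three factor matrices have Kruskal ranks satisfying
\begin{equation}\label{kruskal}
I_1+I_2+I_3\ge2C+2.
\end{equation}
Then every expression of the array as a sum of at most $C$ rank-one terms consists of the same $C$ terms.

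For binary items without covariates, Allman, Matias, and Rhodes (2009) deduced generic identifiability when $J\ge2\lceil\log_2C\rceil+1$. Bocci, Chiantini, and Ottaviani (2014) came close to the necessary condition
\begin{equation}\label{count}
2^J\ge C(J+1).
\end{equation}
For a guarantee covering all parameters in which each item distinguishes all classes, Tahmasebi, Motahari, and Maddah-Ali (2018) showed that the threshold is $2C-1$. Ouyang and Xu (2022) assume \eqref{count} and full-rank design matrices. They transfer \eqref{kruskal}, and the $Q$-matrix conditions of Xu (2017) and Gu and Xu (2020), to models with covariates.

Covariates are known to help when the mixing proportions are constant (Follmann \& Lambert, 1991; Auder, Gassiat, \& Loum, 2021). Here the proportions contribute $C-1$ new unknowns at every design point, so those results do not apply. The logit link is also known to be exceptional in panel models with fixed effects, where linear relations among the response probabilities help to identify slopes (Chamberlain, 2010; Davezies, D'Haultf\oe uille, \& Mugnier, 2023). In our problem, relations of this kind prevent the recovery of the classes.

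\section{Lower Bounds and the Limits of the Logit Link}

We begin with two obstructions that no link or design can remove.

\begin{proposition}\label{lower}
Fix any link and any design $Z$.
\begin{enumerate}[label=(\roman*)]
\item If $2^J\le C$, there is a nonempty open set of separated $\xi$, each of which fails to be identifiable at $(Z,\eta)$ for every $\eta$.
\item If $2^J<4C$, there is a nonempty open set of separated $\xi$, each of which fails to be identifiable at $(Z,\eta)$ for some $\eta$.
\end{enumerate}
\end{proposition}

The competing model in (ii) exchanges the parameters of items 1 and 2. This leaves \eqref{model} unchanged exactly when
\begin{equation}\label{swap}
\sum_c\eta_c^i\{\theta_{1c}(z_i)-\theta_{2c}(z_i)\}\,P(r_3,\dots,r_J\mid c,z_i)=0
\quad\text{for all }r_3,\dots,r_J.
\end{equation}
These are $2^{J-2}$ homogeneous equations in $C$ unknowns, which explains the constant $4$.

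The logit link has a much stronger obstruction.

\begin{theorem}[Thresholds for the Logit Link]\label{logit}
For every link, (S) holds if $J\ge2C-1$, and (G) holds if $J\ge C$. For the logit link, both conditions are also necessary.
\end{theorem}

The first sufficient condition is the known pointwise one. The counterexamples come from the latent class Rasch model (Lindsay, Clogg, \& Grego, 1991). If $F$ is logistic and $\gamma_{jc}=\tau_c-b_j$, then
\begin{equation}\label{rasch}
P(r\mid c,z)=\frac{e^{\tau_c(r_1+\dots+r_J)}}{D_c(z)}\exp\Big\{\sum_jr_j(\lambda_j^Tz-b_j)\Big\},
\end{equation}
where $D_c(z)$ is a normalizing constant. Thus the Rasch form persists at every covariate value, whatever the slopes. We combine this with the divided-difference identity: for $t_0<\dots<t_n$,
\begin{equation}\label{divdiff}
\sum_{s=0}^n(-1)^sw_st_s^k=0\quad(0\le k<n),\qquad w_s=\prod_{s'\ne s}|t_s-t_{s'}|^{-1}.
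\end{equation}

\begin{remark}
Let $C\ge3$, and let $2\le I_t\le C$ with $I_1+I_2+I_3=2C+1$. The counterexample with $J=2C-2$ satisfies \eqref{count}, and blocks of $I_t-1$ items have Kruskal ranks $I_t$. Hence \eqref{kruskal} cannot be relaxed in Theorem 3 of Ouyang and Xu (2022), for any secondary design or slopes. For arrays without covariates, sharpness is due to Derksen (2013). The example needs at most $2C-2$ primary covariates, because the columns of $X$ need only span the constant vector and the membership log-odds of the two models.
\end{remark}

\section{Necessary and Sufficient Identifiability Conditions}

We now describe links that attain the bounds in Proposition \ref{lower}.

\begin{definition}
A link $F$ is \emph{free} if $F(-u)=1-F(u)$ and the following holds. Whenever $\ell_1,\dots,\ell_m$ are nonconstant affine functions on $\R$, distinct up to sign, the functions $F(\ell_1),\dots,F(\ell_m)$ are algebraically independent over $\R$.
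\end{definition}

\begin{proposition}\label{free}
The probit link is free. So is $(1-\epsilon)L+\epsilon T_\nu$ for $0<\epsilon\le1$, where $L$ is the logistic distribution function and $T_\nu$ is the Student distribution function with an odd number $\nu$ of degrees of freedom.
\end{proposition}

The second family contains the Cauchy link and links arbitrarily close to the logit. Proposition \ref{free} is an instance of classical ideas on the algebraic independence of integrals (Ostrowski, 1946; Kolchin, 1968), and we include a direct proof. Our main result is the following.

\begin{theorem}[Strict Identifiability for RegLCMs]\label{strict}
Let $F$ be free and $N>2d$. Then (S) holds if and only if $2^J\ge4C$, that is,
\[
J\ge\lceil\log_2C\rceil+2.
\]
In that case, for almost every $Z$, every separated $\xi$ and every $\eta$, the vectors $\eta^i$ are also identified at all but at most $d$ design points. Consequently $(\beta,\gamma,\lambda)$ is identifiable up to relabeling if $X$ keeps full column rank after any $d$ rows are deleted.
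\end{theorem}

When $C=2^{J-2}$ and $J\ge4$, condition \eqref{count} fails, so the theorem cannot be proved one covariate value at a time. Freeness turns the true response curves into independent variables. The difficulty is that a competing model may reuse those curves, in any item and any class, any number of times. We use a dimension count to show that each competing class must take all its curves from a single true class, and a divisibility argument to show that it cannot rearrange them.

\begin{remark}
Separation cannot simply be dropped. If all items are identical, \eqref{model} is a binomial mixture, and \eqref{divdiff} gives counterexamples for $J\le2C-2$ under every link. Exceptional design points for $\eta$ cannot be excluded either. A separated $\xi$ can make all items identical at $z_1$, and then $\eta^1$ is not determined if $C>J+1$.
\end{remark}

In a RegCDM many classes share a response curve, so (D2) generally fails and a different argument is needed.

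\begin{theorem}[Strict Identifiability for RegCDMs]\label{cdm}
Let $Q$ be complete, and consider the map that sends $(\xi,\eta)\in\Xi_Q\times\Delta^N$ to the distributions \eqref{model}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $F$ is free, $N>2d$, and every attribute is required by at least three items. Then the map is injective for almost every $Z$. In particular, $(\beta,\gamma,\lambda)$ is strictly identifiable on this parameter space for every $X$ of full column rank.
\item If some attribute is required by at most two items, the map is not injective for any link or any $Z$.
\end{enumerate}
\end{theorem}

Here, unlike in Theorem \ref{strict}, the competing parameter is also restricted, to $\Xi_Q$. The shortest test satisfying (i) has $K+2$ items: one for each attribute, and two that require all attributes. The conditions of Ouyang and Xu require at least $2K+1$. For the DINA model without covariates, Gu and Xu (2019) showed that identifiability is equivalent to completeness, three items per attribute, and distinct columns of $Q$ outside the identity block. No analogue of the last requirement appears here.

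The next example shows that Theorem \ref{cdm}(i) depends on the link.

\begin{example}
Take the logit link, $K=2$, $q=1$, and $S_3=S_4=\{1,2\}$ with $J=4$. Let the slopes be $1,1,2,3$ and the intercepts be
\[
\gamma_{1\alpha}=1+\alpha_1,\qquad\gamma_{2\alpha}=3\alpha_2,\qquad\gamma_{3\alpha}=\gamma_{4\alpha}=c:=2\alpha_1+\alpha_2.
\]
Then $\theta_{1c}(z)-\theta_{2c}(z)$ has sign $(-1)^c$ for every $z$, and items 3 and 4 have the form \eqref{rasch}. Let $D_c$ be their normalizing constant, take $w_c$ from \eqref{divdiff} with $t_c=e^c$, and put
\[
\eta_c^i\propto w_cD_c(z_i)/|\theta_{1c}(z_i)-\theta_{2c}(z_i)|.
\]
Equation \eqref{swap} holds on every design. Exchanging items 1 and 2, and then the names of the attributes, gives a different element of $\Xi_Q$ with the same distributions. Both models are strictly increasing in every required attribute.
\end{example}

Finally, variation in the membership probabilities can itself be informative, as in Hui and Walter (1980). It lowers the thresholds, but the exponential gap between the links remains.

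\begin{theorem}[Identifiability for Generic Membership]\label{generic}
Let $F$ be free and $N>2d$. Then (G) holds if and only if $2^J>C$, that is, $J\ge\lfloor\log_2C\rfloor+1$.
\end{theorem}

\begin{remark}
The sufficiency proofs of Theorems \ref{strict} and \ref{generic} use only that the $JC$ predictors are nonconstant and distinct up to sign. They therefore also cover class-specific slopes $\lambda_{jc}$, with $d=JC(q+1)$.
\end{remark}

\section{Numerical Comparison}

Table \ref{tab} lists the smallest $J$ allowed by each condition. The values $C=8$ and $C=128$ are the numbers of classes in the TIMSS example of Ouyang and Xu (2022). The comparison concerns test length only. That example has one binary covariate, whereas our sufficient conditions for free links use a generic design.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Condition & Requirement & $C=4$ & $C=8$ & $C=128$\\
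\hline
Generic condition of Ouyang and Xu & $J\ge2\lceil\log_2C\rceil+1$ & 5 & 7 & 15\\
Count at one covariate value & $2^J\ge C(J+1)$ & 5 & 6 & 11\\
(S), logit & $J\ge2C-1$ & 7 & 15 & 255\\
(S), probit & $2^J\ge4C$ & 4 & 5 & 9\\
(G), logit & $J\ge C$ & 4 & 8 & 128\\
(G), probit & $2^J>C$ & 3 & 4 & 8\\
\hline
\end{tabular}
\caption{Numbers of binary items. The last four rows are exact thresholds.}\label{tab}
\end{table}

\section{Discussion}

For separated item parameters and unrestricted membership, the probit link needs the fewest items of any link and the logit link needs the most. The logit lower bounds are worst-case statements over the item parameters. They are consistent with generic identifiability from fewer items, and they do not rule out better conditions for a specified membership regression.

Our results concern binary responses and exact identifiability. They give no bound on estimation error, which may be large near the thresholds, particularly for free links close to the logit. We have not shown that $N>2d$ is optimal. For RegCDMs, we have not treated incomplete $Q$-matrices or competing parameters outside $\Xi_Q$.

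\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abo, H., Ottaviani, G., \& Peterson, C. (2009). Induction for secant varieties of Segre varieties. \emph{Transactions of the American Mathematical Society, 361}, 767--792.
\item Allman, E. S., Matias, C., \& Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics, 37}, 3099--3132.
\item Auder, B., Gassiat, E., \& Loum, M. A. (2021). Least squares moment identification of binary regression mixture models. \emph{Metrika, 84}. arXiv:1811.01714.
\item Bocci, C., Chiantini, L., \& Ottaviani, G. (2014). Refined methods for the identifiability of tensors. \emph{Annali di Matematica Pura ed Applicata, 193}, 1691--1702.
\item Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica, 78}, 159--168.
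\item Davezies, L., D'Haultf\oe uille, X., \& Mugnier, M. (2023). Fixed-effects binary choice models with three or more periods. \emph{Quantitative Economics, 14}. arXiv:2009.08108.
\item Derksen, H. (2013). Kruskal's uniqueness inequality is sharp. \emph{Linear Algebra and its Applications, 438}, 708--712.
\item Follmann, D. A., \& Lambert, D. (1991). Identifiability of finite mixtures of logistic regression models. \emph{Journal of Statistical Planning and Inference, 27}, 375--381.
\item Gu, Y., \& Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. \emph{Psychometrika, 84}, 468--483.
\item Gu, Y., \& Xu, G. (2020). Partial identifiability of restricted latent class models. \emph{Annals of Statistics, 48}, 2082--2107.
\item Huang, G.-H., \& Bandeen-Roche, K. (2004). Building an identifiable latent class model with covariate effects on underlying and measured variables. \emph{Psychometrika, 69}, 5--32.
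\item Huang, Z., Ouyang, J., \& Kang, K. (2026). Endogeneity-aware cognitive diagnostic model for multidomain ordinal assessments. arXiv:2608.10913.
\item Hui, S. L., \& Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics, 36}, 167--171.
\item Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{American Journal of Mathematics, 90}, 1151--1164.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications, 18}, 95--138.
\item Lindsay, B., Clogg, C. C., \& Grego, J. (1991). Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. \emph{Journal of the American Statistical Association, 86}, 96--107.
\item Ostrowski, A. (1946). Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \emph{Acta Mathematica, 78}, 315--318.
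\item Ouyang, J., \& Xu, G. (2022). Identifiability of latent class models with covariates. \emph{Psychometrika, 87}. arXiv:2103.14885.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science, 12}, 553--583.
\item Tahmasebi, B., Motahari, S. A., \& Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
\item Xu, G. (2017). Identifiability of restricted latent class models with binary responses. \emph{Annals of Statistics, 45}, 675--707.
\end{list}

\newpage
\begin{center}\textbf{\large Supplementary Material}\end{center}

Section A states the lemmas and derives the propositions and theorems from them. Section B proves the lemmas.

\appendix
\section{Proofs of Propositions and Theorems}

Let $\K$ be $\R$ or a field of rational functions over $\R$. For $a\in\K^J$, put
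\[
\psi(a)=(1,a_1)\otimes\dots\otimes(1,a_J).
\]
Its coordinates are the square-free monomials in $a$. A linear functional on $\K^{2^J}$ is therefore a polynomial $f$ of degree at most one in each variable, which we call multilinear, and its value at $\psi(a)$ is $f(a)$.

Write $a_{-j}$ for $a$ with coordinate $j$ deleted. A relation $\sum_a\nu_a\psi(a)=0$ implies $\sum_a\nu_a\psi(a_{-j})=0$ and, for every $u\in\K$,
\[
\sum_a\nu_a(a_j-u)\psi(a_{-j})=0.
\]
We call the latter step \emph{eliminating $u$ from item $j$}. This device is used by Xu (2017) and Tahmasebi et al.\ (2018).

Let $\Psi_\xi(z)$ be the $2^J\times C$ matrix with columns $\psi(\theta_{1c}(z),\dots,\theta_{Jc}(z))$. The vector $\Psi_\xi(z_i)\eta^i$ lists the joint moments of $R_i$. Hence two parameters give the same distributions exactly when
\begin{equation}\label{same}
\Psi_\xi(z_i)\eta^i=\Psi_{\bar\xi}(z_i)\bar\eta^i,\qquad i=1,\dots,N.
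\end{equation}

The first lemma is a version of the argument of Sontag (2002). The second collects standard facts.

\begin{lemma}\label{design}
Let $M(\omega,u)$ be a matrix with real-analytic entries on $\R^n\times U$, where $U$ is a connected open subset of a Euclidean space. Call $u$ \emph{typical for} $\omega$ if every minor of $M(\omega,\cdot)$ that is not identically zero is nonzero at $u$. For almost every $(u_1,\dots,u_N)$, the following holds for all $\omega$: at most $n$ of the $u_i$ are not typical for $\omega$.
\end{lemma}

For fixed $\omega$, almost every $u$ is typical, and any given set of columns has the same rank at all typical points.

\begin{lemma}\label{small}
Let $A$ be a set of $n$ tuples in $\K^J$, any two of which differ in every coordinate.
\begin{enumerate}[label=(\roman*)]
\item If $n\le J+1$, the vectors $\psi(a)$, $a\in A$, are independent.
\item If $n\le J$ and $\psi(b)$ is in their span, then $b\in A$.
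\end{enumerate}
In addition:
\begin{enumerate}[label=(\roman*),start=3]
\item If $a,a'$ differ in at least three coordinates, $\nu\nu'\ne0$, and $\nu\psi(a)+\nu'\psi(a')$ is in the span of $\psi(b),\psi(b')$, then $\{a,a'\}=\{b,b'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{lower}]
The separated parameters form an open dense set, so we may intersect the open sets constructed below with it.

(i) Start with zero slopes, and choose the intercepts so that $\Psi_\xi$ has rank $2^J$. All matrices $\Psi_\xi(z_i)$ keep this rank on an open neighborhood. Take $\xi$ in that neighborhood and any $\eta$. For every $\bar\xi$ close enough to $\xi$, equation \eqref{same} has solutions $\bar\eta^i$ close to $\eta^i$. They are positive, and the first row of \eqref{same} shows that they sum to one. Only finitely many $\bar\xi$ are relabelings of $\xi$.

(ii) The case $J=1$ is covered by (i), so let $J\ge2$ and $s=2^{J-2}<C$. Start with zero slopes. Choose the intercepts of items $3,\dots,J$ so that any $s$ of the $C$ vectors $p_c=\psi(\theta_{3c},\dots,\theta_{Jc})$ form a basis, where $p_c=1$ if $J=2$. Each $p_c$ is in the span of the others, so there is a relation $\sum_c\nu_cp_c=0$ with all $\nu_c\ne0$. Choose $\gamma_{1c}-\gamma_{2c}$ to have the sign of $\nu_c$.

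The matrix with columns $(\theta_{1c}-\theta_{2c})p_c$ then has full row rank and a positive null vector. Both properties persist at every $z_i$ for $\xi$ in an open neighborhood. Normalizing the null vectors gives $\eta$ satisfying \eqref{swap}. For separated $\xi$, exchanging items 1 and 2 is not a relabeling of the classes.
\end{proof}

The next lemma reduces (G) to a statement about column spaces.

\begin{lemma}\label{span}
Let $N>2d$. For almost every $(Z,\eta)$, the following holds for all $\xi,\bar\xi,\bar\eta$ satisfying \eqref{same}: the column space of $\Psi_\xi(z)$ is contained in that of $\Psi_{\bar\xi}(z)$ for almost every $z$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{logit}]
\emph{Step 1: sufficiency.} For separated $\xi$ and any $z$, the tuples $(\theta_{jc}(z))_j$ of different classes differ in every coordinate.

Let $J\ge2C-1$ and suppose \eqref{same} holds. Divide the items into blocks of sizes $C-1$, $C-1$ and $J-2C+2$. By Lemma \ref{small}(i), their Kruskal ranks are $C$, $C$ and at least $2$. Kruskal's theorem gives
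\begin{equation}\label{sets}
\{(\gamma_{jc}+\lambda_j^Tz)_j:0\le c<C\}=\{(\bar\gamma_{jc}+\bar\lambda_j^Tz)_j:0\le c<C\}
\end{equation}
at each $z=z_i$. For almost every $Z$, these points span $\R^q$ affinely. Averaging over $c$ in \eqref{sets} then gives $\lambda=\bar\lambda$, after which \eqref{sets} shows that $\bar\gamma$ is a relabeling of $\gamma$.

Let $J\ge C$. By Lemma \ref{small}(i), $\Psi_\xi(z)$ has rank $C$. The two column spaces in Lemma \ref{span} are therefore equal, and the columns of $\Psi_{\bar\xi}(z)$ are distinct. Lemma \ref{small}(ii) gives \eqref{sets} for almost every $z$, and we finish as before.

\emph{Step 2: necessity for the logit link.} Fix any design and any nonzero slopes. Take $\gamma_{jc}=\tau_c-b_j$, with $\tau_0<\dots<\tau_{C-1}$ and with $b_j$ chosen so that (D2) holds. The competitor has the same $b_j$ and slopes, and values $\bar\tau_c$ in place of $\tau_c$. By \eqref{rasch}, the distributions agree if
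\begin{equation}\label{moments}
\sum_c\frac{\eta_c^i}{D_c(z_i)}e^{k\tau_c}=\sum_c\frac{\bar\eta_c^i}{\bar D_c(z_i)}e^{k\bar\tau_c},\qquad k=0,\dots,J.
\end{equation}
Summing over response patterns shows that \eqref{moments} implies $\sum_c\eta_c^i=\sum_c\bar\eta_c^i$.

If $J\le2C-2$, take $\tau_0<\bar\tau_0<\tau_1<\dots<\bar\tau_{C-1}$. Applying \eqref{divdiff} to the exponentials of these $2C$ numbers gives positive solutions of \eqref{moments}, which we normalize. So (S) fails.

If $J\le C-1$, the matrix $(e^{k\tau_c})_{k,c}$ has full row rank. For any $\eta$ and all $\bar\tau$ close enough to $\tau$, equation \eqref{moments} has a positive solution $\bar\eta^i$ for every $i$. So (G) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{free}]
Symmetry is clear. Write $\ell_v(t)=a_vt+b_v$ and $y_v=F(\ell_v)$.

\emph{Probit link.} Here $y_v'=\kappa_ve^{g_v}$, where $\kappa_v\ne0$ and the quadratics $g_v=-a_v^2t^2/2-a_vb_vt$ are distinct. Let $\mathcal R$ be the ring of finite sums $\sum_gR_g(t)e^{g(t)}$, where $R_g\in\R(t)$ and $g$ is a real polynomial with $g(0)=0$. Comparison of growth as $t\to\infty$ shows that this representation is unique.

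A nonzero ideal of $\mathcal R$ that is closed under differentiation contains $1$. Indeed, take a nonzero element with the fewest terms, and multiply it by a unit so that one term is $1$. Its derivative has fewer terms and so vanishes.

Suppose that some nonzero $P\in\mathcal R[Y_1,\dots,Y_m]$ satisfies $P(y)=0$. Choose one whose leading monomial $Y^\mu$, in graded lexicographic order, is least. Clearly $\mu\ne0$. Define $DP$ by differentiating the coefficients of $P$ and adding $\sum_vy_v'\,\partial P/\partial Y_v$. Then $(DP)(y)=0$. Among polynomials vanishing at $y$ with no monomial above $Y^\mu$, the coefficients of $Y^\mu$ form an ideal closed under differentiation. We may thus assume that $P$ has leading coefficient $1$, and then $DP=0$ by minimality.

The terms of top degree in $DP=0$ show that the coefficients of top degree in $P$ are real constants. Choose $v$ with $\mu_v>0$. The coefficient of $Y^\mu/Y_v$ in $DP$ gives $h'+\sum_wc_wy_w'=0$, with $h\in\mathcal R$, real $c_w$, and $c_v=\mu_v$. Its $e^{g_v}$ term gives
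\[
R'+g_v'R=-\mu_v\kappa_v\ne0
\]
for a rational function $R$. If $R$ has a complex pole, so does the left side. If $R$ is a nonzero polynomial, the left side has degree $\deg R+1$. Both are impossible, as is $R=0$.

\emph{The second family.} The function $L$ is meromorphic on $\mathbb C$. The density $T_\nu'$ is rational with poles only at $\pm\mathrm i\sqrt\nu$. It integrates to one, so its residue at $\mathrm i\sqrt\nu$ is $1/(2\pi\mathrm i)$. The $2m$ points $(\pm\mathrm i\sqrt\nu-b_v)/a_v$ are distinct. Analytic continuation along a loop that winds once around $(\mathrm i\sqrt\nu-b_v)/a_v$, and not around the others, adds $\epsilon$ to $y_v$ and fixes every other $y_w$. A real polynomial relation $P(y)=0$ therefore gives $P(y+\epsilon n)=0$ for all $n\in\mathbb Z^m$. Hence $P=0$.
\end{proof}

Now let $F$ be free and fix $\xi,\bar\xi$. Choose one representative $\ell_v$ of each nonconstant predictor up to sign, and put $y_v=F(\ell_v)$. On a generic line through the origin of $\R^q$, the $\ell_v$ remain nonconstant and distinct up to sign. The $y_v$ are thus algebraically independent, and we treat them as the \emph{variables} of $\K=\R(y_1,\dots,y_m)$.

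A \emph{word} is a tuple whose entries are real constants or have the form $y_v$ or $1-y_v$. The response curves of class $c$ form a word $a_c$ under $\xi$ and a word $b_c$ under $\bar\xi$. Equal entries have equal predictors, since $F$ is injective. When $\xi$ is separated, we choose the representatives so that the entries of the $a_c$ are $JC$ different variables.

\begin{lemma}\label{transfer}
Let $F$ be free and $N>2d$. For almost every $Z$, the following holds for all parameters, in either a RegLCM or a RegCDM. If \eqref{same} holds, there are nonzero $\nu_c,\bar\nu_c\in\K$ with
\begin{equation}\label{relation}
\sum_c\nu_c\psi(a_c)=\sum_c\bar\nu_c\psi(b_c).
\end{equation}
\end{lemma}

For words $a$ and $b$, let $m(a,b)$ be the number of entries of $b$ that involve a variable of $a$. The next two lemmas contain the main argument.

\begin{lemma}\label{dimension}
Let the entries of $a$ be $J$ different variables. If $\psi(a)$ is in the span of $\{\psi(b):b\in B\}$ for a finite set $B$ of words, then $\sum_{b\in B}2^{m(a,b)}\ge2^J$.
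\end{lemma}

\begin{lemma}\label{main}
Let $A$ be a set of $n$ words of length $J$, where $1\le n\le2^{J-2}$, whose entries are $nJ$ different variables. Let $B$ be a set of at most $n$ words of length $J$, disjoint from $A$. There is no relation $\sum_{a\in A}\nu_a\psi(a)=\sum_{b\in B}\nu_b\psi(b)$ over $\K$ with $\nu_a\ne0$ for all $a\in A$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{strict}]
Necessity is Proposition \ref{lower}(ii). Let $2^J\ge4C$, let $\xi$ be separated, and suppose \eqref{same} holds on a design as in Lemma \ref{transfer}. Collect equal words in \eqref{relation}. Let $A$ consist of the $a_c$ whose net coefficient is nonzero, and let $B$ consist of the $b_c$ that equal no $a_{c'}$.

Every $a_c$ outside $A$ equals some $b_{c'}$, so $|B|\le|A|$. By Lemma \ref{main}, $A$ is empty. The $C$ distinct words $a_c$ therefore all occur among the $C$ words $b_c$, and $\bar\xi$ is a relabeling of $\xi$.

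By Lemma \ref{dimension}, the $\psi(a_c)$ are independent over $\K$, since $C-1<2^J$. Apply Lemma \ref{design} to $\Psi_\xi(z)$ with $\omega=\xi$. This matrix has rank $C$ at all but at most $d$ design points, and at the points of rank $C$ equation \eqref{same} determines $\eta^i$. The statement about $\beta$ follows from \eqref{member}.
\end{proof}

For RegCDMs, define an \emph{array} to be a family of words $(a_\alpha:\alpha\in\{0,1\}^K)$ without constant entries, together with sets of attributes $S_1,\dots,S_J$, such that:
\begin{itemize}
\item $S_k=\{k\}$ for $k\le K$, and each attribute lies in at least two of $S_{K+1},\dots,S_J$;
\item the entries $a_{\alpha j}$ and $a_{\alpha'j'}$ are equal if $j=j'$ and $\alpha,\alpha'$ agree on $S_j$, and otherwise involve different variables.
\end{itemize}
Fixing $\alpha_l$ and deleting item $l$ gives an array with $K-1$ attributes, which we call a \emph{half}. For two arrays $(a_\alpha)$ and $(b_\alpha)$ and $l\le K$, let $u_{ls}$ and $v_{ls}$ be their respective entries in item $l$ at $\alpha_l=s$. Attribute $l$ is \emph{matched} if $u_{ls}=v_{lt}$ for some $s,t$.

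\begin{lemma}\label{arrays}
If two arrays with the same $K$ and $J$ have an unmatched attribute, the $2^{K+1}$ vectors $\psi(a_\alpha),\psi(b_\alpha)$ are independent over $\K$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{cdm}]
(i) Suppose \eqref{same} holds for $\xi,\bar\xi\in\Xi_Q$. Their words form two arrays. By Lemmas \ref{transfer} and \ref{arrays}, relation \eqref{relation} holds and every attribute is matched.

Fix $k$. From each item $l\le K$ other than $k$, eliminate an entry common to the two arrays. Two words of each array remain, with nonzero coefficients, and their profiles differ only in attribute $k$. Lemma \ref{small}(iii) gives $\{u_{k0},u_{k1}\}=\{v_{k0},v_{k1}\}$. By the labeling convention, $u_{ks}=v_{ks}$ for all $k$ and $s$.

Now fix $\alpha$, and eliminate $u_{k,1-\alpha_k}$ from every item $k\le K$ in \eqref{relation}. One word remains on each side, and so $a_\alpha=b_\alpha$. Thus $\xi=\bar\xi$. For every $z$, the rows of $\Psi_\xi(z)$ that involve only the first $K$ items form a Kronecker product of invertible $2\times2$ matrices. Hence $\eta^i=\bar\eta^i$ for all $i$.

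(ii) Take any $\xi\in\Xi_Q$, and suppose attribute $k$ is required by exactly the items $k$ and $j$. In item $k$, move the intercept for $\alpha_k=1$ slightly toward the other intercept. In item $j$, move each intercept for $\alpha_k=0$ slightly away from the corresponding intercept for $\alpha_k=1$. This gives $\bar\xi\in\Xi_Q$ with $\bar\xi\ne\xi$.

Fix a design point and the other attributes. Let $p_s$ and $w_s$ be the response probabilities of items $k$ and $j$ at $\alpha_k=s$. By monotonicity, $\bar p_1=\kappa p_0+(1-\kappa)p_1$ and $w_0=\rho w_1+(1-\rho)\bar w_0$ for some $\kappa,\rho\in(0,1)$. Therefore
\[
\frac1\rho\,\psi(p_0,w_0)+\frac{1-\kappa}{\kappa}\,\psi(p_1,w_1)
=\frac{1-\rho}{\rho}\,\psi(p_0,\bar w_0)+\frac1\kappa\,\psi(\bar p_1,w_1).
\]
Take the tensor product with the factors of the other items, which do not depend on $\alpha_k$. Summing over the other attributes and normalizing gives \eqref{same} with positive weights. If only item $k$ requires the attribute, change only that item and use $(1+\kappa)\psi(p_0)+(1-\kappa)\psi(p_1)=\psi(p_0)+\psi(\bar p_1)$.
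\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Necessity is Proposition \ref{lower}(i). Let $C<2^J$, let $\xi$ be separated, and suppose \eqref{same} holds with $(Z,\eta)$ as in Lemma \ref{span}. Ranks at almost every $z$ equal ranks over $\K$, so the span of the $\psi(a_c)$ is contained in that of the $\psi(b_c)$. The former has dimension $C$ by Lemma \ref{dimension}. The spans are thus equal and the $b_c$ are distinct.

Let $b$ be one of these words, and write $\psi(b)=\sum_c\nu_c\psi(a_c)$. If $\nu_c\ne0$, Lemma \ref{dimension} gives $2^J\le C-1+2^{m(a_c,b)}$, so $m(a_c,b)\ge1$. Since $\sum_cm(a_c,b)\le J$, at most $J$ coefficients are nonzero. By Lemma \ref{small}(ii), $b$ is one of the $a_c$. Hence $\bar\xi$ is a relabeling of $\xi$.
\end{proof}

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{design}]
It suffices to treat $N=n+1$. Suppose that no $u_i$ is typical for $\omega$. Let $H$ be the product of those minors that are not identically zero in $u$ at this $\omega$. There are finitely many possibilities for $H$. The function $H(\omega,\cdot)$ vanishes at each $u_i$, and to finite order by analyticity. So there is a partial derivative $H_i$ of $H$ in $u$, possibly of order zero, with
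\[
H_i(\omega,u_i)=0,\qquad\nabla_uH_i(\omega,u_i)\ne0.
\]
For each of the countably many choices of $(H_1,\dots,H_N)$, these conditions define a submanifold of $\R^n\times U^N$ of codimension $N>n$. Its dimension is less than that of $U^N$, so its projection to $U^N$ has measure zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
(i) Fix $a\in A$, and assign different coordinates $j(a')$ to the other elements $a'$. The multilinear polynomial $\prod_{a'\ne a}(x_{j(a')}-a'_{j(a')})$ vanishes at each $a'$ and not at $a$.

(ii) Write $\psi(b)=\sum_a\nu_a\psi(a)$. Eliminating $b_j$ from item $j$ and using (i) gives $\nu_a(a_j-b_j)=0$ for all $a$ and $j$. Some $\nu_a$ is nonzero, and then $b=a$.

(iii) Give the variables real values at which all coefficients are defined, $\nu\nu'\ne0$, and unequal entries stay unequal. Divide the coordinates into three blocks, each containing one at which $a$ and $a'$ differ. Kruskal's theorem applies with $C=I_1=I_2=I_3=2$.
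\end{proof}

\begin{proof}[Proof of Lemma \ref{span}]
Apply Lemma \ref{design} to the matrix $[\Psi_{\bar\xi}(z),\Psi_\xi(z)\pi]$, with $\omega=(\xi,\bar\xi)$ and $u=(z,\pi)\in\R^q\times\Delta$. Some $(z_i,\eta^i)$ is typical, and there the last column is in the span of the others. The same is then true at almost every $(z,\pi)$. By Fubini's theorem, for almost every $z$ it is true for a set of $\pi$ that spans $\R^C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{transfer}]
Apply Lemma \ref{design} to $[\Psi_\xi(z),\Psi_{\bar\xi}(z)]$ with $\omega=(\xi,\bar\xi)$. At a typical $z_i$, every set of columns has the same rank as over $\K$. All weights in \eqref{same} are positive, so each column is in the span of the others at $z_i$, and hence over $\K$. Thus no coordinate vanishes identically on the kernel over $\K$. As $\K$ is infinite, the kernel contains a vector with no zero coordinate.
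\end{proof}

In the next two proofs, $\K_a$ is the subfield generated over $\R$ by the variables that do not occur in $a$.

\begin{proof}[Proof of Lemma \ref{dimension}]
In $\psi(b)$, expand in the standard basis each of the $m(a,b)$ factors that involve a variable of $a$. This puts $\psi(b)$ in the span of $2^{m(a,b)}$ vectors with coordinates in $\K_a$. If there were fewer than $2^J$ such vectors in total, a nonzero functional $f$ over $\K_a$ would annihilate them all. Then $f(a)=0$, which is impossible because the entries of $a$ are algebraically independent over $\K_a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{main}]
Suppose there is such a relation. Say that $b\in B$ is \emph{attached} to $a\in A$ if $m(a,b)=J$. Since $\sum_{a\in A}m(a,b)\le J$, such a word has $m(a',b)=0$ for all $a'\ne a$.

\emph{Step 1: exactly one word is attached to each $a$.} Apply Lemma \ref{dimension} to $a$ and all the other words in the relation. This gives $2^J\le n-1+\sum_{b\in B}2^{m(a,b)}$, and so
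\begin{equation}\label{demand}
\sum_{b\in B}(2^{m(a,b)}-1)\ge2^J-2n+1>2^{J-1}.
\end{equation}
On the other hand, a word $b$ that is attached to no element of $A$ satisfies
\begin{equation}\label{supply}
\sum_{a\in A}(2^{m(a,b)}-1)\le\max_{1\le s\le J-1}\{(2^s-1)+(2^{J-s}-1)\}=2^{J-1},
\end{equation}
because $s\mapsto2^s-1$ is increasing, superadditive and convex.

Let $A_0$ consist of the elements of $A$ with no attached word, and let $B_0$ consist of the unattached words of $B$. Then $|B_0|\le|B|-(n-|A_0|)\le|A_0|$. For $a\in A_0$, only $B_0$ contributes to \eqref{demand}. If $A_0$ were nonempty, summing \eqref{demand} over $A_0$ and using \eqref{supply} would give $|A_0|<|B_0|$. So $A_0$ is empty, and $B=\{b_a:a\in A\}$ with $b_a$ attached to $a$. The relation becomes
\begin{equation}\label{pairs}
\sum_{a\in A}\nu_aw_a=0,\qquad w_a=\psi(a)-\mu_a\psi(b_a),\qquad\mu_a\in\K.
\end{equation}

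\emph{Step 2: each $\mu_a$ is real.} Fix $a=(x_1,\dots,x_J)$, and write $b_a=g(x)$. Each $g_j(x)$ has the form $x_k$ or $1-x_k$. The other $2n-2$ words have entries in $\K_a$. The multilinear polynomials over $\K_a$ that vanish at all of them form a space $\mathcal F$ with
\[
\dim\mathcal F\ge2^J-2n+2>2^{J-1}.
\]
By \eqref{pairs}, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eigen}
f=\mu_a\cdot(f\circ g).
\end{equation}
In particular, $\mu_a\ne0$. Write $\mu_a=P_1/P_2$ with $P_1,P_2$ coprime in $\K_a[x]$. Then $P_2f=P_1(f\circ g)$, so $P_1$ divides every $f\in\mathcal F$. If $P_1$ involved $x_j$, every quotient $f/P_1$ would be multilinear and free of $x_j$, giving $\dim\mathcal F\le2^{J-1}$. So $P_1\in\K_a$. The total degree of $f\circ g$ is at most that of $f$, so $P_2\in\K_a$ too, and $\mu_a\in\K_a$.

In monomial bases, the map $f\mapsto f-t(f\circ g)$ from multilinear polynomials to polynomials of degree at most $J$ has a matrix over $\R[t]$. It is injective at $t=0$, but not at $t=\mu_a$. Thus $\mu_a$ is a root of a nonzero real polynomial. A rational function in $\K$ with this property is a real constant.

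\emph{Step 3: $b_a=a$.} By Step 2, the $n-1$ vectors $w_{a'}$ with $a'\ne a$ have coordinates in $\K_a$. The multilinear polynomials over $\K_a$ that annihilate them form a space $\mathcal E$ of codimension at most $n-1$. By \eqref{pairs}, equation \eqref{eigen} holds on $\mathcal E$.

Fix $j$. The multilinear $f$ that are free of $x_j$ and satisfy both $f\in\mathcal E$ and $x_jf\in\mathcal E$ form a space of dimension at least $2^{J-1}-2(n-1)>0$. For a nonzero $f$ in this space,
\[
x_jf=\mu_a\,g_j\cdot(f\circ g)=g_jf.
\]
Hence $g_j=x_j$ for every $j$. So $b_a=a$, contrary to the disjointness of $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{arrays}]
We use induction on $K$, specializing and splitting in the spirit of Abo, Ottaviani, and Peterson (2009). Let $k$ be an unmatched attribute.

If $K=1$, no $a_s$ equals any $b_t$. By Lemma \ref{small}(iii), a relation cannot involve both $a_0$ and $a_1$, nor both $b_0$ and $b_1$. Since $\psi(a_s)$ and $\psi(b_t)$ are not proportional, the relation is trivial. Now let $K\ge2$.

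\emph{Case 1: some attribute $l$ is matched.} Say $u_{ls}=v_{lt}$, and consider any relation. Eliminating this entry from item $l$ gives a relation between the half $\alpha_l=1-s$ of the first array and the half $\alpha_l=1-t$ of the second. The original coefficients are multiplied by nonzero factors, so they vanish by induction. Deleting item $l$ from what remains gives a relation between the other two halves, which is trivial by induction as well.

Besides $u_{ls}=v_{lt}$, this argument uses only three facts: the two entries of item $l$ differ within each family, the halves are arrays, and $k$ is unmatched.

\emph{Case 2: no attribute is matched, and for some $l\ne k$ the variable of some $u_{ls}$ occurs in neither $v_{k0}$ nor $v_{k1}$.} Choose $t$ so that $v_{lt}$ and $u_{ls}$ involve different variables. For the variable of $u_{ls}$, substitute whichever of $v_{lt}$ and $1-v_{lt}$ makes $u_{ls}=v_{lt}$. We check the three facts after this substitution.

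In the first family only item $l$ changes, and $u_{l,1-s}\ne v_{lt}$ because $l$ was unmatched. In the second family, $v_{l,1-t}$ is either unchanged, or was $1-u_{ls}$ and becomes $1-v_{lt}$. In both cases it differs from $v_{lt}$. Outside item $l$, at most one variable of the second family is replaced, by a variable that did not occur there. So all halves remain arrays. Item $k$ is unchanged in both families, so $k$ remains unmatched.

By the argument of Case 1, the vectors are independent after the substitution. Their coordinates are polynomials, and a minor that is nonzero after substitution was nonzero before. The same reasoning applies with the two arrays exchanged.

\emph{Case 3: neither case applies, in either order of the arrays.} The entries $v_{k0},v_{k1}$ contain only two variables, so $K=2$. Moreover, $v_{10},v_{11}$ have the same variables as $u_{20},u_{21}$, and $v_{20},v_{21}$ have the same variables as $u_{10},u_{11}$. Let $a_\alpha^*,b_\alpha^*$ be the words with items 1 and 2 deleted. Their entries lie in the field $\K_0$ generated by all variables other than these four.

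The four vectors $\psi(a_\alpha^*)$ are independent. To see this, choose two different remaining items that require attributes 1 and 2 respectively, and specialize their entries to the numbers $\alpha_1$ and $\alpha_2$. The same holds for the $\psi(b_\alpha^*)$.

Write $(1,v_{1t})=\sum_sg_{st}(1,u_{1s})$ and $(1,v_{2t})=\sum_sh_{st}(1,u_{2s})$. All $g_{st}$ and $h_{st}$ are nonzero, as both attributes are unmatched. A relation $\sum\nu_\alpha\psi(a_\alpha)=\sum\bar\nu_\alpha\psi(b_\alpha)$ is equivalent to
\[
\nu_\alpha\psi(a_\alpha^*)=\sum_{\alpha'}g_{\alpha_1\alpha_1'}h_{\alpha_2\alpha_2'}\bar\nu_{\alpha'}\psi(b_{\alpha'}^*)\qquad\text{for all }\alpha.
\]
Suppose it is nontrivial. Then some $\bar\nu_{\alpha'}$ is nonzero, so every right side is nonzero and every $\nu_\alpha\ne0$. By symmetry, every $\bar\nu_{\alpha'}\ne0$.

The elements $g_{\alpha_1\alpha_1'}h_{\alpha_2\alpha_2'}\bar\nu_{\alpha'}/\nu_\alpha$ express vectors over $\K_0$ in terms of independent vectors over $\K_0$, so they lie in $\K_0$. Taking the ratio of the four with $\alpha_2=\alpha_2'=0$ that cancels the $\nu$'s and $\bar\nu$'s gives
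\[
\frac{g_{00}g_{11}}{g_{01}g_{10}}=\frac{(u_{11}-v_{10})(v_{11}-u_{10})}{(u_{11}-v_{11})(v_{10}-u_{10})}\in\K_0.
\]
This is impossible, because $u_{10},u_{11},v_{10},v_{11}$ are algebraically independent over $\K_0$.
\end{proof}

\end{document}
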